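# Transferring a Hyper-parameter Prediction Function from Small Tasks: A Sharp Threshold between Linear and Uncomputable Task Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta learning extracts a hyper-parameter prediction function from cheap training tasks in order to use it on expensive ones. Transfer guarantees for such functions assume that the training tasks are sufficiently diverse. This study asks how large the training tasks must be for that assumption to be achievable, in the case of learning-rate schedules for mini-batch SGD on linear regression. Some finite dimension always suffices, however large the query task is. If the learning rates are at most $\bar\gamma$, then dimension $O(1/\epsilon)$ suffices for every accuracy $\epsilon\ge 8\bar\gamma^2$ and every training length, and this order is optimal. The exponent 2 is sharp: at accuracy $\bar\gamma^{2+c}$, for any $c>0$, the required dimension is not bounded by any computable function. The same happens for a fixed number of SGD steps as $\epsilon\to0$, already for well-conditioned Gaussian mixture data. The proof strengthens a consequence of MIP\* = RE so that it holds for a fixed number of projections.

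## 1 Introduction

A learning process yields a model only after its hyper-parameters have been set, and setting them often costs more than the final training run. Shu, Meng and Xu (2023) formulate the remedy as *Simulating Learning Methodology* (SLeM). A meta-learner, which maps a task to its hyper-parameters, is extracted from training tasks and then applied to new query tasks.

Unlike a shared representation, such a methodology is not tied to a feature space, so training and query tasks may have different dimensions. Much of its practical value comes from this freedom. Learned optimizers and learning-rate predictors are trained on small problems and deployed on large ones (Wichrowska et al., 2017; Shu et al., 2022).

### 1.1 Background of Methodology Transfer

The SLeM transfer bound rests on a task diversity assumption,

$$R_\eta(\hat h)-R_\eta(h^*)\le\alpha\big(R_{train}(\hat h)-R_{train}(h^*)\big)+\beta. \tag{1}$$

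Here $\hat h$ is the extracted meta-learner and $h^*$ is the best one for the query environment $\eta$. This assumption has been verified for shared representations, and the *number* of tasks it requires has been studied (Tripuraneni et al., 2020; Xu and Tewari, 2021).

These results leave open the *size* of the tasks. Can training tasks of bounded dimension satisfy (1) for query tasks of every dimension? If so, how large must they be?

### 1.2 Our Contributions

We answer both questions for SGD on linear regression, with learning rates in $[0,\bar\gamma]$.

(1) Bounded dimension always suffices (Proposition 2), and it yields (1) with $\alpha=1$ for all Lipschitz meta-learners (Theorem 6).

(2) An explicit pooling of features compresses any task to dimension at most $2r$. It changes the risk of every schedule, of every length, by at most $4\bar\gamma^2+13/r$ (Theorem 3).

(3) Improving the term $\bar\gamma^2$ to $\bar\gamma^{2+c}$ requires a dimension with no computable bound, whichever way the small tasks are chosen (Theorem 4). In addition, no algorithm can approximate the worst-case risk gap between two randomized schedules of a fixed length (Theorem 8).

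(4) The main tool encodes the halting problem in the pairwise overlaps of a *fixed* number of projections (Theorem 5).

Section 2 sets up the framework, Section 3 presents the theory, and Section 4 reviews related works. Sections 5 and 6 give two applications. The longer proofs are in the appendices.

## 2 Exploring a Size-Transferable Meta-learner

We write $\tau(X)=\operatorname{tr}(X)/d$ for a $d\times d$ matrix, $\|X\|$ for its operator norm, and $\preceq$ for the positive semidefinite order.

### 2.1 Machine Learning: Linear Regression by SGD

**Task.** A task $\mu$ of dimension $d$ consists of a distribution of inputs $x\in\mathbb R^d$, a batch size $b\ge1$, and a noise level $v\in[0,1]$. Labels are $y=\langle w^*,x\rangle+\xi$, where $\xi$ is independent centered noise of variance $vb/d$. Put $H=\mathbb E\,xx^{\mathsf T}$, and put $\Sigma=\frac1b\sum_{i\le b}x_ix_i^{\mathsf T}$ for an i.i.d. batch.

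**Optimization algorithm.** The hyper-parameter is a schedule $\psi=(\gamma_1,\dots,\gamma_L)\in\Psi=[0,\bar\gamma]^L$, where $0<\bar\gamma\le1/2$. Each step uses a fresh batch:

$$w_t=w_{t-1}-\frac{\gamma_t}{b}\sum_{i\le b}\big(\langle w_{t-1},x_i\rangle-y_i\big)x_i .$$

**Performance measure.** The excess risk is $R_\mu(\psi)=\mathbb E\,(w_L-w^*)^{\mathsf T}H(w_L-w^*)$.

### 2.2 Meta Learning: Training on Proxy Tasks

**Meta-learner.** A meta-learner $h$ maps tasks to $\Psi$. Its risk is $R_\mu(h)=R_\mu(h(\mu))$, and $R_\eta(h)=\mathbb E_{\mu\sim\eta}R_\mu(h)$. We call it *$\Lambda$-Lipschitz* if

$$\|h(\mu)-h(\nu)\|_1\le\Lambda\|R_\mu-R_\nu\|_\infty ,$$

where the supremum norm is over $\Psi$. This covers fixed schedules, networks applied to the risks of pilot runs, and Lipschitz rules that choose each learning rate from the expected losses so far.

**Required task size.** A task $\nu$ is an *$\epsilon$-proxy* for $\mu$ if $\|R_\mu-R_\nu\|_\infty\le\epsilon$. Let $N(L,\bar\gamma,\epsilon)$ be the least $N$ such that every task has an $\epsilon$-proxy of dimension at most $N$. The proxy may depend on $\mu$ in any way, and may have its own input distribution, batch size and noise level.

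## 3 Learning Theory

### 3.1 Preliminaries

All tasks satisfy two assumptions.

**Assumption 1 (Isotropic initial error).** $w_0-w^*$ is independent of the inputs and label noise, and has second moment $I/d$.

**Assumption 2 (Stability).** $\mathbb E\,\Sigma^2\preceq H$.

The first is the usual average-case model (Paquette et al., 2021). The second fixes the unit of the learning rate, since any inputs with finite fourth moments satisfy it after rescaling. It implies $H^2\preceq H$, so $H\preceq I$.

Define $\mathcal D(X)=HX+XH$ and $\mathcal F(X)=\mathbb E\,\Sigma X\Sigma$. The matrix $X_t=d\,\mathbb E(w_t-w^*)(w_t-w^*)^{\mathsf T}$ satisfies

$$X_0=I,\qquad X_t=(1-\gamma_t\mathcal D+\gamma_t^2\mathcal F)X_{t-1}+\gamma_t^2vH,\qquad R_\mu(\psi)=\tau(HX_L). \tag{2}$$

**Lemma 1.** *$R_\mu$ is a polynomial of degree at most two in each $\gamma_t$. On $\Psi$ it takes values in $[0,1]$ and is 4-Lipschitz for the $\ell_1$ norm.*

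*Proof.* The degree bound follows from (2). The linear part of a step is $X\mapsto\mathbb E(I-\gamma\Sigma)X(I-\gamma\Sigma)$. This map is completely positive and sends $I$ to at most $I-\gamma(2-\gamma)H$. Hence it is a contraction, and $0\preceq X_t\preceq I$ by induction. Finally, $\partial X_t/\partial\gamma_t=-\mathcal DX_{t-1}+2\gamma_t(\mathcal FX_{t-1}+vH)$ has norm at most 4. ∎

### 3.2 Meta-Training Stage: How Large the Tasks Must Be

**Proposition 2.** *$N(L,\bar\gamma,\epsilon)<\infty$ for every $\epsilon>0$.*

*Proof.* By Lemma 1, the functions $R_\mu$ form a bounded subset of a finite-dimensional space. Take a finite $\epsilon$-net inside this subset, and the largest dimension among its tasks. ∎

This argument gives no bound. Above a certain error level, the following construction gives an optimal one.

> **Algorithm 1 (Feature pooling).**
> **Input:** a task $\mu$ of dimension $d$ and an integer $r\ge1$. If $d\le2r$, return $\mu$.
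> **(1)** Set $m=\lfloor d/r\rfloor$. Append fewer than $m$ zero features, so that $m$ divides the dimension.
> **(2)** Write $x$ in an eigenbasis of $H$, sorted by eigenvalue. Split the coordinates into consecutive groups of size $m$.
> **(3)** For each group $a$, set $x'_a=\pm\big(\frac1m\sum_{i\in a}x_i^2\big)^{1/2}$, with independent uniform signs.
> **Return:** the task $\mu'$ with inputs $x'$, batch size $b'=\lceil b/m\rceil$ and noise level $v$.

**Theorem 3.** *The task $\mu'$ satisfies Assumption 2 and has dimension at most $2r$. For every $L$,*

$$\|R_\mu-R_{\mu'}\|_\infty\le4\bar\gamma^2+\frac{13}{r}.$$

*Moreover, if $8\bar\gamma^2\le\epsilon\le1/20$ and $L\bar\gamma\ge1$, then*

$$\frac1{100\epsilon}\le N(L,\bar\gamma,\epsilon)\le\frac{54}{\epsilon}.$$

Gradient noise affects the risk at order $\bar\gamma$, so pooling reproduces its leading effect. One might expect finer constructions to reproduce the higher orders as well. The main theorem shows that this already fails at the next order.

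**Theorem 4.** *There are absolute constants $k$ and $L_0$ such that neither of the following functions is bounded by any computable function of $n$:*

*(a) $N(n,\ 1/n,\ n^{-2-c})$, for any fixed $c>0$;*

*(b) $N(L_0,\ \bar\gamma,\ 1/n)$, for any fixed $\bar\gamma\in(0,1/2]$.*

*This remains true if proxies are required only for noise-free tasks with $\frac14I\preceq H\preceq\frac12I$ and $b\le6d$, whose inputs are a uniform mixture of $k$ centered Gaussians.*

The reason is that the second-order noise term contains the traces $\tau(P_iP_j)$, where the $P_j$ are blocks of the covariances of the mixture components. These blocks need not commute. A proxy must reproduce their overlaps, and the next theorem shows how much the overlaps can express.

**Theorem 5.** *There are an even integer $k$ and an algorithm with the following properties. The algorithm maps each Turing machine $\mathsf M$ to a finite system $\mathcal S_{\mathsf M}$ of rational affine equations in unknowns $(g_{ij})_{0\le i,j\le k}$.*

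*(a) If $\mathsf M$ halts, there are real symmetric projection matrices $P_0=I,P_1,\dots,P_k$ with $\sum_{j\ge1}P_j=\frac k2I$ such that $g_{ij}=\tau(P_iP_j)$ solves $\mathcal S_{\mathsf M}$.*

*(b) If $Q_0=1,Q_1,\dots,Q_k$ are positive elements of a matrix ultraproduct (Appendix A) and $g_{ij}=\tau(Q_iQ_j)$ solves $\mathcal S_{\mathsf M}$, then $\mathsf M$ halts.*

The number $k$ does not depend on $\mathsf M$. Only the coefficients of the equations do.

### 3.3 Meta-Test Stage: Generalizing to Larger Query Tasks

We now translate these results into statements about task diversity.

**Theorem 6.** *(a) For every environment $\eta$ there is a training environment, supported on finitely many tasks of dimension at most $N(L,\bar\gamma,\epsilon)$, such that (1) holds with $\alpha=1$ and $\beta=2(1+4\Lambda)\epsilon$ for all $\Lambda$-Lipschitz $\hat h,h^*$.*

*(b) Let $L=L_0$ and $\bar\gamma=1/2$. For every computable $f$ there are an integer $\Lambda$, a task $\mu$ and $\Lambda$-Lipschitz meta-learners $\hat h,h^*$ that agree on every task of dimension at most $f(\Lambda)$, while*

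$$R_\mu(\hat h)-R_\mu(h^*)\ge\tfrac15 .$$

In case (b), take the meta learning machine $\{\hat h,h^*\}$ and the query task $\mu$. Then (1) fails for every $\alpha$ and every $\beta<1/5$, however many training tasks of dimension at most $f(\Lambda)$ are collected.

### 3.4 Remarks

**Scope of the lower bound.** Theorem 4 is a worst-case statement, and its constants $k$ and $L_0$ are large. It concerns the risks of all schedules, and does not assert that the single best schedule of a typical task fails to transfer. It shows that a computable guarantee at accuracy $\bar\gamma^{2+c}$ needs assumptions beyond light tails, good conditioning and stability.

**The role of isotropy.** The lower bound uses Assumption 1. It also applies to proxies with an arbitrary fixed $w^*$, provided that $w_0\sim\mathcal N(0,\sigma^2I/d)$ and $\sigma\in[0,1]$ is one of the hyper-parameters. Indeed, the risk at $\sigma=1$ minus the risk at $\sigma=0$ equals (2) with $v=0$.

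## 4 Related Works

**Statistical learning to learn.** Baxter (2000), Maurer et al. (2016), Tripuraneni et al. (2020) and Shu, Meng and Xu (2023) bound the numbers of tasks and samples needed for transfer. Xu and Tewari (2021) show that diversity may need exponentially many tasks. The obstruction in Theorem 6 persists with unlimited tasks and samples.

**Hyper-parameter transfer.** Yang et al. (2021) transfer hyper-parameters along a sequence of networks with a known infinite-width limit. Wen et al. (2026) study when such transfer across width and horizon is fast. These works follow a prescribed scaling family, whereas Theorem 3 covers every input distribution. Wang et al. (2025) report that tiny learning rates make small proxy runs more reliable, which is consistent with the threshold found here.

**Analysis of SGD.** Recursion (2) and its expansion in orders of the noise are standard (Aguech et al., 2000; Bach and Moulines, 2013; Défossez and Bach, 2015).

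**Undecidability.** Our source of undecidability is the theorem MIP\* = RE of Ji et al. (2021). Goldbring and Hart (2024) deduce that matrix trace optimization cannot be approximated in general. In both works the instances grow with the machine. Fu, Miller and Slofstra (2021) prove that *exact* membership is undecidable for quantum correlations of constant size. That result does not exclude computable approximation of the correlation set, which is what Theorem 5 excludes. We know of no earlier proof of Theorem 5.

Its proof adapts three known ideas. Games are converted to orthogonality graphs as in Mančinska et al. (2016). An instance is stored in the digits of one parameter, as in Cubitt et al. (2015). Block matrices reduce higher moments to second moments, in the spirit of Kirchberg (1993) and Dykema and Paulsen (2016).

## 5 Application I: Learning-Rate Prediction

### 5.1 Basic Setting and Theoretical Analysis

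Let $\mathcal H$ be a finite set of $\Lambda$-Lipschitz meta-learners. Draw $T$ tasks independently from any environment $\eta$, with no bound on their dimensions. Compress them by Algorithm 1, and let $\hat h\in\mathcal H$ minimize the average risk on the compressed tasks.

**Corollary 7.** *With probability at least $1-\delta$,*

$$R_\eta(\hat h)-\min_{h\in\mathcal H}R_\eta(h)\le\sqrt{\frac{2\log(2|\mathcal H|/\delta)}{T}}+2(1+4\Lambda)\Big(\frac{13}{r}+4\bar\gamma^2\Big).$$

*Proof.* By Lemma 1 and Theorem 3, compression changes each $R_\mu(h)$ by at most $(1+4\Lambda)(13/r+4\bar\gamma^2)$. Apply Hoeffding's inequality and a union bound to the original tasks. ∎

### 5.2 Theory-inspired Meta-Regularization

The three error terms come from the number of tasks, their size, and the output range of the meta-learner. Shu, Meng and Xu (2023) recommend controlling the output range because it reduces a Gaussian complexity. Here it has a second role: it sets the accuracy down to which small tasks are guaranteed to represent large ones. By Theorem 4(a), the exponent in that accuracy cannot be improved with tasks of computable size.

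## 6 Application II: Comparing Learning Methods

A randomized schedule is a rational probability distribution $\pi$ on $\{0,\frac14,\frac12\}^{L_0}$, with risk $R_\mu(\pi)=\mathbb E_{\psi\sim\pi}R_\mu(\psi)$. The most that $\pi$ can lose to $\pi'$, over tasks of all dimensions, is

$$\Delta(\pi,\pi')=\sup_\mu\,\big(R_\mu(\pi)-R_\mu(\pi')\big).$$

**Theorem 8.** *No algorithm, given $\pi$, $\pi'$ and $n$, computes $\Delta(\pi,\pi')$ to within $1/n$.*

This applies to every method of comparison, whether or not it uses proxy tasks.

## 7 Conclusion

For SGD on linear regression, a methodology that transfers to all dimensions can always be learned on tasks of bounded dimension. The bound is linear in $1/\epsilon$ down to accuracy of order $\bar\gamma^2$, and it has no computable majorant at accuracy $\bar\gamma^{2+c}$. It remains open how few mixture components suffice for this phenomenon, and whether it can be avoided when only the best schedule has to be transferred.

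## Appendix A. Theoretical Tools

**Matrix ultraproducts.** Fix dimensions $d_n$ and a free ultrafilter. Take the sequences of complex $d_n\times d_n$ matrices bounded in operator norm, modulo those with $\lim\tau(X_n^*X_n)=0$. The result $\mathcal A$ is a von Neumann algebra with faithful trace $\tau=\lim\tau$.

We use two standard facts. First, a finite family of projections summing to 1 lifts to such families of matrices. Second, for a nonzero projection $e$, the corner $e\mathcal Ae$ with its normalized trace is again a matrix ultraproduct.

**Theorem 9 (Ji et al., 2021).** *From a Turing machine $\mathsf M$ one can compute finite sets $\mathsf Q,\mathsf A$, a rational distribution $\pi$ on $\mathsf Q^2$, and a predicate $D:\mathsf Q^2\times\mathsf A^2\to\{0,1\}$ with the following property. For projection matrices $E^x_a$ with $\sum_aE^x_a=I$ for each $x\in\mathsf Q$, put*

$$\operatorname{val}(E)=\sum_{x,y,a,a'}\pi(x,y)\,D(x,y,a,a')\,\tau(E^x_aE^y_{a'}).$$

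*If $\mathsf M$ halts, some such family has value 1. Otherwise every such family has value at most $1/2$.*

This is the tracial form of their theorem. Their perfect strategy is synchronous and finite-dimensional, so it can be taken in this form (Paulsen et al., 2016). Conversely, each such family defines an entangled strategy.

Identify $\mathsf Q\times\mathsf A$ with $\{0,\dots,q-1\}$. Let $\Gamma$ consist of the pairs $((x,a),(x,a'))$ with $a\ne a'$, together with the pairs $((x,a),(y,a'))$ with $\pi(x,y)>0$ and $D(x,y,a,a')=0$. Consider projections $E_0,\dots,E_{q-1}$ satisfying

$$E_iE_j=0\ \text{ for }(i,j)\in\Gamma,\qquad\sum_i\tau(E_i)=|\mathsf Q|. \tag{3}$$

**Lemma 10.** *If $\mathsf M$ halts, (3) has a matrix solution. If (3) has a solution in a matrix ultraproduct, $\mathsf M$ halts.*

*Proof.* For projections, $\tau(EE')=0$ implies $EE'=0$. So a family of value 1 satisfies (3).

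Conversely, (3) makes each $\sum_aE^x_a$ a projection, and the trace condition forces it to equal 1. Lifting these families gives matrix families whose values tend to 1. By Theorem 9, $\mathsf M$ halts. ∎

We also use two classical results. The first-order theory of the real field is decidable (Tarski). The means of $s$ integrable functions under a probability measure are attained by a probability measure with at most $s+1$ atoms (Richter).

## Appendix B. Proof of Theorem 3

**Step 1: expansion in the noise.** Let $F_t(\lambda)=\prod_{s>t}(1-\gamma_s\lambda)$ and $G_t(\lambda)=\prod_{s<t}(1-\gamma_s\lambda)$. For $\lambda\in[0,1]$,

$$\sum_t\gamma_t\lambda F_t(\lambda)\le1,\qquad|\lambda F_t'(\lambda)|\le1,\qquad|\lambda G_t'(\lambda)|\le1. \tag{4}$$

The sum telescopes. Each of the other two quantities is the probability that exactly one of a set of independent events occurs.

The map $\mathcal V(X)=\mathbb E(\Sigma-H)X(\Sigma-H)$ is positive, and $\mathcal V(I)\preceq H$. By (2), $X_t=\sum_{j\ge0}X^{(j)}_t$, where $X^{(0)}_t=\prod_{s\le t}(I-\gamma_sH)^2$ and, for $j\ge1$,

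$$X^{(j)}_0=0,\qquad X^{(j)}_t=(I-\gamma_tH)X^{(j)}_{t-1}(I-\gamma_tH)+\gamma_t^2\big(\mathcal V(X^{(j-1)}_{t-1})+\mathbf 1_{j=1}\,vH\big).$$

All these matrices are positive semidefinite. If the last bracket is at most $cH$ at all times, then (4), applied to each prefix of the schedule, gives $X^{(j)}_t\preceq c\bar\gamma I$. By induction, $X^{(j)}_t\preceq2\bar\gamma^jI$ for $j\ge1$. The orders $j\ge2$ therefore contribute between $0$ and $4\bar\gamma^2$ to the risk.

Work in an eigenbasis of $H$, with eigenvalues $\lambda_i$. Put

$$\kappa_{ij}=\frac{\mathbb E\,x_i^2x_j^2}{bd},\qquad K(\lambda,\lambda')=\sum_t\gamma_t^2\,\lambda F_t(\lambda)^2G_t(\lambda')^2 .$$

Since $\mathcal V(X)=\frac1b\big(\mathbb E[(x^{\mathsf T}Xx)xx^{\mathsf T}]-HXH\big)$, orders 0 and 1 contribute

$$\frac1d\sum_i\lambda_iF_0(\lambda_i)^2+\frac vd\sum_i\lambda_iK(\lambda_i,0)+\sum_{i,j}\kappa_{ij}K(\lambda_i,\lambda_j)-\frac1{bd}\sum_i\lambda_i^2K(\lambda_i,\lambda_i). \tag{5}$$

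By (4), $0\le K\le\bar\gamma$, and both $|\lambda\,\partial_\lambda K|$ and $|\lambda'\partial_{\lambda'}K|$ are at most $3\bar\gamma$. Moving one argument of $K$ from $\lambda>0$ to $\tilde\lambda$ thus changes $K$ by at most

$$\min\{\bar\gamma,\ 3\bar\gamma\,|\log(\lambda/\tilde\lambda)|\}\le3|\lambda-\tilde\lambda|/\lambda. \tag{6}$$

Assumption 2 reads $(1-\frac1b)H^2+\frac1b\mathbb E\|x\|^2xx^{\mathsf T}\preceq H$. Its diagonal gives $\sum_j\kappa_{ij}\le\lambda_i/d$. Its trace, combined with $\mathbb E\|x\|^4\ge(\operatorname{tr}H)^2$, gives $\operatorname{tr}H\le b$.

**Step 2: the pooled task.** Padding multiplies the risk by a factor in $[1-1/r,1]$, which costs at most $1/r$. Let $d$ now denote the padded dimension. The number of groups, $d/m$, lies in $[r,2r]$.

Let $\bar\lambda_i$ be the mean eigenvalue in the group of $i$. The groups are consecutive, so their diameters sum to at most 1. Hence

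$$\frac1d\sum_i|\lambda_i-\bar\lambda_i|\le\frac1r. \tag{7}$$

By sign symmetry, $H'$ and $\mathbb E\Sigma'^2$ are diagonal, and the entries of $H'$ are the group means. Using $b/m\le b'\le b$ and Jensen's inequality,

$$(\mathbb E\Sigma'^2)_{aa}=\Big(1-\frac1{b'}\Big)(H'_{aa})^2+\frac1{b'm^2}\sum_{i\in a}\mathbb E\|x\|^2x_i^2\le\frac1m\sum_{i\in a}(\mathbb E\Sigma^2)_{ii}\le H'_{aa}.$$

So $\mu'$ satisfies Assumption 2. Also $\kappa'_{ac}=\rho\sum_{i\in a,\,j\in c}\kappa_{ij}$, where $\rho=b/(b'm)\in[1-1/b',1]$.

We compare the four terms of (5) for the two tasks.

- The first two average functions with derivatives bounded by 3 and 2. By (7), together they change by at most $5/r$.
- In the third, replacing both eigenvalues by their group means costs at most $6/r$, by (6), (7) and the row-sum bound on the symmetric matrix $\kappa$. The factor $\rho$ costs at most $\bar\gamma\,\tau(H)/b'\le\bar\gamma m/d\le1/(2r)$.
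- The sum subtracted in the fourth lies in $[0,1/(2r)]$ for both tasks, because $\operatorname{tr}H\le b$ and $\operatorname{tr}H'\le b'$.

Adding the padding error and the higher orders gives $13/r+4\bar\gamma^2$. Taking $r=\lceil26/\epsilon\rceil$ proves the upper bound on $N$.

**Step 3: the lower bound.** Let $d=\lfloor1/(20\epsilon)\rfloor$, $b=1$, $v=0$ and $x=\pm e_1/\sqrt2$. The zero schedule has risk $z=1/(2d)\in[10\epsilon,20\epsilon]$. A schedule with $\sum_t\gamma_t=1$ has risk at most $z/e$.

An $\epsilon$-proxy of dimension $d'$ must therefore have $\tau(H')\in[0.9z,1.1z]$, and risk at most $0.47z$ under the second schedule. Its order-0 term alone is at least $\tau(H')(1-2\|H'\|)$. Hence $\|H'\|\ge0.23$, and $d'\ge\|H'\|/\tau(H')\ge1/(100\epsilon)$. ∎

## Appendix C. Proof of Theorem 5

### C.1 Reduction to Seven Operators

The unknowns are $V,W,S,E,B,X,Y$. Abbreviate

$$P=1-VV^*,\quad P'=1-V^*V,\quad V_2=SVS,\quad W_2=SWS,\quad P_2=SPS,$$

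and let $\theta=\frac14\sum_{(i,j)\in\Gamma}3^{-i-qj}$. With $[\cdot,\cdot]$ denoting the commutator, impose:

- **(R1)** $VV^*V=V$, $\ W=W^*$, $\ WP=0$, $\ WP'=\frac{q-1}qP'$, $\ [W,V]=\frac1qV$, $\ \tau(P)=\frac1q$.
- **(R2)** $S=S^*$, $\ S^2=1$, $\ [V,V_2]=[V^*,V_2]=0$, $\ SPP_2=PP_2$.
- **(R3)** $E=E^*=E^2$, $\ B=B^*=B^2$, $\ [E,W]=[E,V_2]=[B,W]=[B,W_2]=0$.
- **(R4)** $X=\frac12B+\frac13V^*XV$, $\ Y=\frac12X+3^{-q}V_2^*YV_2$, $\ YPP_2=\theta PP_2$.
- **(R5)** $BESES=0$, $\ \tau(E)=|\mathsf Q|/q$.

These relations have degree at most 7, and only their rational coefficients depend on $\mathsf M$.

**Lemma 11.** *If $\mathsf M$ halts, (R1)–(R5) have a solution in matrices of norm at most 1. If they have a solution in a matrix ultraproduct, $\mathsf M$ halts.*

*Proof.* Take a solution in an ultraproduct $\mathcal A$.

*(R1) builds a copy of the $q\times q$ matrices $M_q$.* Induction gives $WV^iP=\frac iqV^iP$. For $i<q-1$ this eigenvalue differs from that of $P'$, so $P'V^iP=0$. Thus $V$ is isometric on the range of $V^iP$.

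It follows that $V^iP$, for $0\le i<q$, are partial isometries with initial projection $P$ and orthogonal ranges. So $e_{ij}=V^iPV^{*j}$ are matrix units. Since $\tau(P)=1/q$, we get $\sum_ie_{ii}=1$ and $W=\sum_i\frac iqe_{ii}$. Now $P'\le e_{q-1,q-1}$ and $\tau(P')=\tau(P)$, so these two projections are equal. Therefore $V=\sum_{i<q-1}e_{i+1,i}$.

*(R2) builds a second copy and the flip.* The copies of $M_q$ generated by $V$ and by $V_2$ commute. Hence $\mathcal A=M_q\otimes M_q\otimes\mathcal B$, where $\mathcal B$ is their relative commutant. Conjugation by $S$ exchanges the copies, so $S=\mathrm{flip}\otimes s$ for some $s\in\mathcal B$. The relation $SPP_2=PP_2$ forces $s=1$.

*(R3) fixes the form of $E$ and $B$.* It gives projections $E_i,B_{ij}\in\mathcal B$ with

$$E=\sum_ie_{ii}\otimes1\otimes E_i,\qquad B=\sum_{i,j}e_{ii}\otimes e_{jj}\otimes B_{ij}.$$

*(R4) reads the graph from $\theta$.* Iterate its first two equations, using $V^q=V_2^q=0$. The third then becomes

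$$\sum_{i,j}3^{-i-qj}\big(B_{ij}-\mathbf 1_{(i,j)\in\Gamma}\big)=0 .$$

The exponents $i+qj$ are distinct, and each bracket has norm 0 or 1. The first nonzero term could not be cancelled by the later ones, since $\sum_{s\ge1}3^{-s}<1$. So $B_{ij}=\mathbf 1_{(i,j)\in\Gamma}$.

Now (R5) says exactly that the $E_i$ satisfy (3). By Lemma 10, $\mathsf M$ halts.

Conversely, given a matrix solution of (3), define $V,W,S,E,B$ by the formulas above, and define $X,Y$ by the recursions in (R4). All relations hold, and all seven norms are at most 1. ∎

### C.2 Reduction to Overlaps

By the singular value decomposition, a complex square matrix of norm at most 1 is the average of two unitaries. Substitute such an average for each of the seven unknowns. Let $\mathcal W$ be the ball of radius 7 in the free group on 14 generators. Then (R1)–(R5) become rational equations of two kinds:

$$\sum_{w\in\mathcal W}r_w\,w=0,\qquad\sum_{w\in\mathcal W}r_w\operatorname{Re}\tau(w)=r. \tag{8}$$

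We express these through projections. A requirement that a linear expression be a projection is imposed by equating it to a new unknown projection. Begin with projections $f_1+f_2+f_3=1$.

**Links.** A *link of type $(i,j)$* is an element $s=u+u^*$ with $uu^*=f_i$ and $u^*u=f_j$. To obtain one, put $g=f_i+f_j$ and $z=f_i-f_j$. Take projections with $p_++p_-=g$, set $s=p_+-p_-$, and require

$$\tfrac12\big(g+\tfrac35z+\tfrac45s\big)\ \text{ to be a projection.}$$

Here $s=gsg$ and $s^2=z^2=g$, so the requirement is equivalent to $zs+sz=0$. This says that $s$ is a link, with $u=f_isf_j$. Every link arises in this way.

**Products.** Let $s_{12},s_{23},s_{13}$ be links of the indicated types. Then

$$p=\tfrac13(1+s_{12}+s_{23}+s_{13})\ \text{ is a projection}\iff u_{13}=u_{12}u_{23}.$$

For the forward direction, the $(1,3)$ block of $p^2=p$ reads $\frac19(2u_{13}+u_{12}u_{23})=\frac13u_{13}$. For the converse, $p=\frac13yy^*$ with $y=f_1+u_{12}^*+u_{13}^*$, and $y^*y=3f_1$.

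**Words.** For each $w\in\mathcal W$, introduce links of types $(1,2)$, $(2,3)$ and $(1,3)$, with partial isometries $a_w,b_w,c_w$. Impose $a_wb_{w'}=c_{ww'}$ whenever $w,w',ww'\in\mathcal W$.

Write $1$ for the empty word. Then $a_w=c_wb_1^*$ and $b_{w'}=a_1^*c_{w'}$, so $c_{ww'}=c_wc_1^*c_{w'}$. Therefore the unitaries $\rho(w)=c_wc_1^*$ of the corner $f_1\mathcal Af_1$ satisfy $\rho(ww')=\rho(w)\rho(w')$. They are the words evaluated at 14 unitaries.

Put $s_w=c_w+c_w^*$. The links force $\tau(f_1)=1/3$. The equations (8) in this corner are thus equivalent to

$$\sum_wr_ws_w=0,\qquad\tfrac32\sum_wr_w\,\tau(s_ws_1)=r .$$

**The system.** The list of unknown projections is independent of $\mathsf M$. Add a complement $Q'$ for each member $Q$, with the conditions $Q+Q'=1$ and $\tau(QQ')=0$. Let $k$ be the resulting length.

A linear relation $Z=0$ among these elements and 1 is equivalent to $\tau(Z^2)=0$, which is linear in the overlaps. So all our conditions are rational affine equations in the overlaps. This is $\mathcal S_{\mathsf M}$.

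For (b), positivity and $\tau(QQ')=0$ give $QQ'=0$, so each $Q$ is a projection. The construction then yields a solution of (R1)–(R5) in a corner, and Lemma 11 applies.

For (a), start from a matrix solution of (8). Take $f_i=e_{ii}\otimes I$, $a_w=e_{12}\otimes w$, $b_w=e_{23}\otimes w$ and $c_w=e_{13}\otimes w$. Regarding $\mathbb C^d$ as $\mathbb R^{2d}$ makes the projections real and preserves their overlaps. They come in complementary pairs, so their sum is $\frac k2I$. ∎

## Appendix D. Proof of Theorem 4

A *generalized task* is any random real positive semidefinite matrix $\Sigma$ with $\mathbb E\Sigma^2\preceq H:=\mathbb E\Sigma$. Every task defines one. The operators $\mathcal D$ and $\mathcal F$ are self-adjoint for the trace inner product. For a word $\omega$ in these two letters, define the *moment* $m_\omega=\tau(H\,\omega(I))$.

### D.1 Encoding Overlaps in Moments

Fix rationals $\frac12=\lambda_0>\lambda_1>\dots>\lambda_k\ge\frac14$, and put $\mathsf S=\{0,\lambda_0,\dots,\lambda_k\}$. Choose rational polynomials $\ell_0,\dots,\ell_k$ with $\ell_i(0)=0$ and $\ell_i(2\lambda_j)=\mathbf 1_{i=j}$. Choose a rational polynomial $p$ with $p(1)=1$ that vanishes at all other points of $\mathsf S+\mathsf S$. For any generalized task, define

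$$\zeta=\tau\Big(\prod_{\lambda\in\mathsf S}(H-\lambda)^2\Big),\qquad Q_0=\ell_0(\mathcal D)(I),\qquad Q_j=\frac{6k}{\lambda_j}\,p(\mathcal D)\,\mathcal F\,\ell_j(\mathcal D)(I)\quad(1\le j\le k).$$

Note that $\ell_j(\mathcal D)(I)=\ell_j(2H)$ and $\tau(\mathcal DX)=2\tau(HX)$. By self-adjointness, $\zeta$ and all $\tau(Q_iQ_j)$ are therefore fixed rational combinations of the moments $m_\omega$, for $\omega$ in a fixed finite set $\Omega$.

Every word of $\Omega$ has rightmost letter $\mathcal D$ and contains $\mathcal F$ **at most twice**. Let $L_0\ge12$ bound their lengths.

Let $A_1,\dots,A_J$ be the residuals of the following equations: $\zeta=0$, $\ \tau(Q_0^2)=1/(k+1)$, and $\mathcal S_{\mathsf M}$ evaluated at $g_{ij}=(k+1)\tau(Q_iQ_j)$. Each $A_i$ is a rational affine function of $(m_\omega)_{\omega\in\Omega}$, computable from $\mathsf M$. Put $\Theta_{\mathsf M}=\sum_i|A_i|$.

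**Lemma 12.** *If $\mathsf M$ halts, then $\Theta_{\mathsf M}=0$ on some Gaussian mixture task of the kind described in Theorem 4. Otherwise $\inf\Theta_{\mathsf M}>0$ over all generalized tasks.*

*Proof.* Suppose $\mathsf M$ halts, and take the $m\times m$ projections $P_j$ of Theorem 5(a). Split $\mathbb R^{(k+1)m}$ into blocks of size $m$, with block projections $e_0,\dots,e_k$, and place the $P_j$ in block 0. Let $x$ follow the uniform mixture of $\mathcal N(0,C_j)$, where

$$C_j=P_j+k\lambda_je_j\qquad(1\le j\le k).$$

Take $b=6km$ and $v=0$. Since $\sum_{j\ge1}P_j=\frac k2e_0$, we have $H=\sum_{j\ge0}\lambda_je_j$. The Gaussian fourth-moment formula gives, for symmetric $X$,

$$\mathcal F(X)=\Big(1-\frac1b\Big)HXH+\frac1{bk}\sum_{j=1}^k\big(\operatorname{tr}(C_jX)\,C_j+2C_jXC_j\big).$$

Because $\|C_j\|\le\operatorname{tr}C_j\le km$, we get $\mathcal F(I)\preceq H^2+\frac12H\preceq H$. So Assumption 2 holds.

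Here $p(\mathcal D)X=e_0Xe_0$, and $e_0\mathcal F(e_j)e_0=\frac{\lambda_j}{6k}P_j$ for $j\ge1$. Thus $Q_0=e_0$ and $Q_j=P_j$, which gives $\Theta_{\mathsf M}=0$.

Conversely, suppose $\Theta_{\mathsf M}\to0$ along a sequence of generalized tasks. Each $\mathcal F$ is completely positive and self-adjoint, with $\mathcal F(I)\preceq I$. It therefore contracts the operator norm. By the Kadison–Schwarz inequality,

$$\tau\big(\mathcal F(X)^*\mathcal F(X)\big)\le\tau\big(\mathcal F(X^*X)\big)\le\tau(X^*X).$$

So the sequence defines an element $H$ of a matrix ultraproduct $\mathcal A$, and a positive map $\mathcal F$ on $\mathcal A$.

In $\mathcal A$, the equation $\zeta=0$ places the spectrum of $H$ inside $\mathsf S$. Hence $e_j=\ell_j(2H)$ is the spectral projection for $\lambda_j$, and $p(\mathcal D)X=e_0Xe_0$. The $Q_j$ are thus positive elements of $e_0\mathcal Ae_0$, with $Q_0=e_0$ of trace $1/(k+1)$. Their overlaps in the normalized trace of this corner solve $\mathcal S_{\mathsf M}$. By Theorem 5(b), $\mathsf M$ halts. ∎

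**Lemma 13.** *There are no computable $f$ and computable rationals $\delta_n\to0$ such that, for all large $n$, each Gaussian mixture task above is matched within $\delta_n$ in all moments $m_\omega$, $\omega\in\Omega$, by a generalized task of dimension at most $f(n)$.*

*Proof.* Suppose this holds for $n\ge n_0$. Given $\mathsf M$, compute a rational Lipschitz constant $C_{\mathsf M}$ of $\Theta_{\mathsf M}$ as a function of the moments. For $n=n_0,n_0+1,\dots$, decide whether some generalized task of dimension at most $f(n)$ has $\Theta_{\mathsf M}\le C_{\mathsf M}\delta_n$. Stop as soon as none does.

Each test is decidable. By Richter's theorem, $\Sigma$ may be assumed to take at most $d^2+d^4+1$ values. The test is then a first-order sentence over the reals.

By Lemma 12, this procedure stops exactly when $\mathsf M$ does not halt. That is impossible, since the non-halting machines are not recursively enumerable. ∎

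### D.2 Recovering Moments from Risks

It remains to show that an accurate proxy has nearly the same moments as the original task.

**Part (b).** Let $\omega=\omega_l\cdots\omega_1\in\Omega$. Put $n_t=1$ if $\omega_t=\mathcal D$, and $n_t=2$ otherwise. By (2), the coefficient of $\prod_{t\le l}\gamma_t^{n_t}$ in $R_\mu$ is $\pm m_\omega$. Label noise does not contribute, because its terms have degree 0 or 2 in $\gamma_1$, whereas $n_1=1$.

Lagrange interpolation on $\{0,\bar\gamma/2,\bar\gamma\}^{L_0}$ gives weights, independent of the task, with

$$m_\omega=\sum_\psi c_{\omega,\psi}R_\mu(\psi),\qquad\sum_\psi c_{\omega,\psi}=0. \tag{9}$$

The weights sum to zero because the monomial is not constant. A $1/n$-proxy thus matches the moments within $O(1/n)$. A computable bound on its dimension would contradict Lemma 13.

**Part (a).** By decreasing $c$, assume that it is rational and at most 1. Extend the operators to pairs $(X,z)$, with $z$ scalar, by

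$$\mathcal D(X,z)=(\mathcal DX,0),\qquad\mathcal F(X,z)=(\mathcal FX+zvH,0).$$

Both have norm at most 2 for the norm $\max(\|X\|,|z|)$. Recursion (2) now starts from $(I,1)$ and applies $\Phi_\gamma=1-\gamma\mathcal D+\gamma^2\mathcal F$ at each step. The moments indexed by $\Omega$ are unchanged, because their words apply $\mathcal D$ first.

Let $\gamma=1/n$ and $u=s\gamma\le1$, where $s\ge1$ is an integer. All implied constants below are independent of the task. We have $\Phi_\gamma^i=1+O(u)$ and $\Phi_{\gamma/2}^{2i}=1+O(u)$ for $i\le s$. Also,

$$\Phi_\gamma-\Phi_{\gamma/2}^2=\gamma^2\big(\tfrac12\mathcal F-\tfrac14\mathcal D^2\big)+O(\gamma^3).$$

Telescoping gives

$$\widehat{\mathcal D}:=\frac{1-\Phi_\gamma^s}{u}=\mathcal D+O(u),\qquad\widehat{\mathcal F}:=\frac{2(\Phi_\gamma^s-\Phi_{\gamma/2}^{2s})}{u\gamma}+\frac12\widehat{\mathcal D}^2=\mathcal F+O(u).$$

Substitute these operators into $\omega\in\Omega$ and expand. Up to $O(u)$, the moment $m_\omega$ becomes a fixed combination of risks of schedules with at most $2sL_0$ steps, all in $[0,1/n]$.

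The absolute values of the coefficients sum to $O(1/u)$ for $\widehat{\mathcal D}$ and to $O(n/u)$ for $\widehat{\mathcal F}$. Since $\mathcal F$ occurs at most twice in $\omega$, their total is $O(n^2u^{-L_0})$.

Put $c'=c/(L_0+1)$ and $s=\lceil n^{1-c'}\rceil$. For large $n$ these schedules have at most $n$ steps, and they can be padded with zeros. An $n^{-2-c}$-proxy therefore matches the moments within

$$O\big(u+n^{-c}u^{-L_0}\big)=O(n^{-c'}).$$

Lemma 13 again excludes a computable bound on its dimension. ∎

## Appendix E. Proofs of Theorems 6 and 8

**Proof of Theorem 6.** (a) Take a finite $\epsilon$-net of risk functions, drawn from tasks of dimension at most $N=N(L,\bar\gamma,\epsilon)$, if one exists. To avoid relying on this, we argue directly.

Replace each $\mu\sim\eta$ by an $\epsilon$-proxy $\nu$ of dimension at most $N$. By Richter's theorem, the coefficient vectors of the polynomials $R_\nu$ in these dimensions form a semialgebraic set. So the proxy can be chosen as a semialgebraic, hence measurable, function of $R_\mu$. By Lemma 1,

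$$|R_\mu(h)-R_\nu(h)|\le\epsilon+4\|h(\mu)-h(\nu)\|_1\le(1+4\Lambda)\epsilon .$$

Averaging for $\hat h$ and for $h^*$ gives (1) for the resulting training environment.

It remains to make the support finite. If $\Lambda=0$, only the mean of the finitely many coefficients of $R_\nu$ matters, and Richter's theorem applies.

If $\Lambda>0$, we use slack in the constant 4. The matrix $\partial X_t/\partial\gamma_t$ equals

$$-\big((I-\gamma_tH)X_{t-1}H+HX_{t-1}(I-\gamma_tH)\big)+2\gamma_t\big(\mathcal V(X_{t-1})+vH\big).$$

Since $0\preceq\mathcal V(X_{t-1})+vH\preceq2H-H^2\preceq I$, its norm is at most 3. The displayed error is thus at most $(1+3\Lambda)\epsilon$. Round the proxies to a finite net, of radius $\Lambda\epsilon/(1+3\Lambda)$, among the tasks of dimension at most $N$. The total error is then at most $(1+4\Lambda)\epsilon$.

(b) Apply Theorem 4(b) to the computable function $n\mapsto f(nL_0)$. It gives an integer $n$ and a Gaussian mixture task $\mu$ with no $1/n$-proxy of dimension at most $f(nL_0)$. Put $\Lambda=nL_0$ and

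$$h^*(\nu)=\big(\tfrac12,\dots,\tfrac12\big),\qquad\hat h(\nu)=\min\{1,\ n\|R_\nu-R_\mu\|_\infty\}\,h^*(\nu).$$

Both are $\Lambda$-Lipschitz, and they agree in dimensions up to $f(\Lambda)$.

On $\mu$, the meta-learner $\hat h$ returns the zero schedule, whose risk is $\tau(H)\ge1/4$. A step of size $1/2$ maps $I$ to at most $I-\frac34H\preceq\frac{13}{16}I$. Hence $R_\mu(h^*)\le\frac12(13/16)^{12}<1/20$. ∎

**Proof of Theorem 8.** A block-diagonal sum of generalized tasks is a generalized task. Its moments are the averages of theirs, weighted by dimension. So every rational convex combination of moment vectors is itself a moment vector.

Suppose $\mathsf M$ does not halt. By Lemma 12, the closed convex hull of the bounded set of vectors $(A_i(\mu))_{i\le J}$ avoids the origin. By separation, some rational vector $t$ satisfies

$$\inf_\mu\sum_it_iA_i(\mu)>0 .$$

If $\mathsf M$ halts, no such $t$ exists, because all the $A_i$ vanish on some task.

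Apply (9) with $\bar\gamma=1/2$. The sum $\sum_it_iA_i$ is a rational constant plus a rational combination of risks whose weights sum to zero. Separating the positive and negative weights writes its infimum as $a-a'\Delta(\pi,\pi')$. Here $a$, $a'\ge0$, $\pi$ and $\pi'$ are computable from $\mathsf M$ and $t$.

An algorithm approximating $\Delta$ would let us search over all $t$ and all precisions for a positive infimum. This would enumerate the non-halting machines, which is impossible. ∎
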